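# From Concentrated to Pure Differential Privacy: Efficient Conversions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bun and Steinke showed that a zero-concentrated differentially private (zCDP) mechanism for statistical queries can be replaced by a pure differentially private one with quadratically many samples. Their proof is not constructive. We determine the cost of such a conversion when running time is limited. Given any zCDP mechanism on $n$ records that can be sampled and whose likelihoods can be evaluated, and any $1\le b\le n$, we simulate it with pure differential privacy using $n^{3+o(1)}/b$ records and expected time $n^{O(b)}$. The result holds for every statistical task and does not depend on the sizes of the input and output spaces. We prove a lower bound that matches up to a factor $n^{o(1)}$. Thus polynomial-time black-box conversion has cubic cost, and quadratic cost requires exponential time.

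## 1 Introduction

Pure differential privacy [DMNS06] bounds the privacy loss of every possible output. Concentrated differential privacy [DR16, BS16] asks only that the loss have subgaussian tails. The weaker requirement admits Gaussian noise and long adaptive compositions, and many efficient algorithms are designed for it.

Bun and Steinke proved that the two notions are polynomially related [BS16, Theorem 7.1]. Let $q:\mathcal X\to\mathbb R^k$ be a family of statistical queries of norm at most $1$. Suppose that a $\rho$-zCDP mechanism answers $q$ on $n$ records with expected error $\alpha\ge\sqrt\rho$. Then some $\varepsilon$-differentially private mechanism has expected error $10\alpha$ on
$$N\ \ge\ \frac{4(\rho n^2+1)}{\varepsilon\alpha}\tag{1}$$
records. Their proof uses the zCDP mechanism only to show that the set of answers has a net of size $e^{O(\rho n^2+1)}$. It gives no efficient way to find or search this net, and it is specific to statistical queries.

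We ask what the conversion costs if an efficient algorithm must remain efficient. We answer this question for arbitrary tasks, and for running times ranging from polynomial to exponential.

### 1.1 Our Model: Sampling and Likelihood Oracles

Two datasets are *neighbours* if they differ in one entry. We write $\mathrm D_a$ for the Rényi divergence of order $a$, and $\mathrm D_1$ for the KL-divergence. Logarithms are natural.

**Definition 1.1** ([DMNS06, BS16]). A mechanism $M:\mathcal X^n\to\mathcal Y$ is *$\rho$-zCDP* if $\mathrm D_a(M(z)\|M(z'))\le\rho a$ for all neighbours $z,z'$ and all $a>1$. It is *$\varepsilon$-DP* if $\mathrm D_\infty(M(z)\|M(z'))\le\varepsilon$ for all neighbours.

Fix any public record $o\in\mathcal X$, and let $Q$ be the distribution of $M(o,\dots,o)$. If $M$ is zCDP, then every $M(z)$ has a density with respect to $Q$.

**Definition 1.2** (Oracles). The *sampling oracle* takes $z\in\mathcal X^n$ and returns a fresh sample from $M(z)$. The *likelihood oracle* takes $(z,y)$ and returns $\frac{dM(z)}{dQ}(y)$, for a fixed finite version of this density.

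It is enough to have these oracles for a mechanism of which $M$ is a postprocessing. For example, suppose an efficient algorithm adds Gaussian or Laplace noise to adaptively chosen low-sensitivity functions, or runs the exponential mechanism on polynomially many candidates. The likelihood of its transcript is a product of explicit factors, so both oracles are efficient.

We charge unit time for an oracle call, for reading a record, and for a real operation, including $\exp$, $\log$ and drawing a uniform number.

### 1.2 Results

#### 1.2.1 Efficient Conversion

**Theorem 1.3.** *Let $\rho,\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $b\in\{1,\dots,n\}$. Let*
$$N\ \ge\ C\cdot\frac1\varepsilon\left(n+\frac{\rho n^3}{b}\right)\cdot\log^4(n/\beta)\cdot e^{7\sqrt{\rho\log(n/\beta)}},\tag{2}$$
*where $C$ is an absolute constant. There is an oracle algorithm that, given the oracles of any $\rho$-zCDP mechanism $M:\mathcal X^n\to\mathcal Y$, implements a mechanism $M':\mathcal X^N\to\mathcal Y$ with the following properties.*

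- *(Privacy:) $M'$ is $\varepsilon$-DP.*
- *(Accuracy:) For every $x\in\mathcal X^N$, the distribution of $M'(x)$ is within total variation distance $\beta$ of that of $M(z)$, where $z$ consists of $n$ entries of $x$ sampled without replacement.*
- *(Time:) The expected running time on every input is $(n/\beta)^{O(b)}$.*

If the entries of $x$ are independent samples from a distribution $\mathcal D$, then $z\sim\mathcal D^n$. So $M'$ solves every statistical task that $M$ solves, with failure probability larger by at most $\beta$. The last factor in (2) is always $(n/\beta)^{o(1)}$, and it is constant when $\rho\le1/\log(n/\beta)$.

In the setting of Bun and Steinke we obtain the following constructive version of their theorem, proved in Appendix A.

**Corollary 1.4.** *Let $q:\mathcal X\to\mathbb R^k$ take values in the unit ball of a norm, and extend $q$ to datasets by averaging. Let $M$ be $\rho$-zCDP with $\mathbb E\|M(z)-q(z)\|\le\alpha$ for all $z\in\mathcal X^n$, where $\sqrt\rho\le\alpha\le1$. If (2) holds with $\beta=\alpha/6$, then there is an $\varepsilon$-DP mechanism with expected error at most $5\alpha$ on every $x\in\mathcal X^N$. It evaluates the norm once and runs in expected time $(2n/\alpha)^{O(b)}$.*

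For $b=n$ and $\rho n\ge1$, this is (1) with $1/\alpha$ replaced by the last two factors of (2). That exponential-time case is the easy part of the proof. Our contribution is the dependence on time, down to polynomial time at $b=1$.

#### 1.2.2 Lower Bounds

Our lower bounds need only a weak accuracy requirement. They hold even if the likelihood oracle returns the exact probability $\mathbb P[M(z)=y]$.

**Definition 1.5** (Converter). An oracle algorithm $\mathcal A$ with inputs in $\mathcal X^N$ is a *converter with $W$ calls* if, for every $\rho$-zCDP mechanism $M:\mathcal X^n\to\mathcal Y$:

1. $\mathcal A^M$ is $\varepsilon$-DP.
2. $\mathcal A^M$ makes at most $W$ oracle calls in expectation on every input.
3. For every distribution $\mathcal D$ and every $V\subseteq\mathcal Y$, if $\mathbb P[M(\mathcal D^n)\in V]\ge0.9$, then $\mathbb P[\mathcal A^M(\mathcal D^N)\in V]\ge1/2$.

**Theorem 1.6.** *Let $\rho,\varepsilon\in(0,1]$ and $W\ge1$ satisfy $\log(100W)\le\rho n^2/64$. Let $\mathcal X=\mathcal Y=\{0,1\}^\Lambda$ with $\Lambda\ge C(n^4+\log N)$, for a large absolute constant $C$. Every converter with $W$ calls has*
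$$N\ \ge\ \frac{\rho n^3}{256\,\varepsilon\log(100W)}.$$

Taking $W=n^{O(b)}$ shows that, for constant $\beta$, (2) is optimal in $n$, $\rho$, $\varepsilon$ and $b$ up to a factor $n^{o(1)}$ whenever $b\log n\ll\rho n^2$. For constant privacy parameters the tradeoff is as follows.

| Expected time | Records necessary and sufficient |
|---|---|
| polynomial | $n^{3\pm o(1)}$ |
| $\exp(n^{c+o(1)})$, where $0<c<1$ | $n^{3-c\pm o(1)}$ |

In particular, $N=O(n^2)$ requires $e^{\Omega(n)}$ calls. The likelihood oracle is also necessary.

**Proposition 1.7.** *Let $\rho,\varepsilon,W$ be as in Theorem 1.6, and let $N$ be arbitrary. If $\Lambda$ is large enough, then no converter with $W$ calls uses only the sampling oracle.*

### 1.3 Related Work

The closest earlier result is (1). The other general purification methods that we know of pay for the size of the output space. This is true of mixing with a uniform output (see [BGMZ22]) and of the randomized postprocessing of Lin, Wang, Ma and Wang [LWMW25].

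For query release, Fitzsimons [Fit26] obtained the conjectured square-root error rate under pure DP from a likelihood envelope of private multiplicative weights. Zou [Zou26] achieved this rate in time polynomial in $|\mathcal X|$ by smoothing the input. Both bounds depend on $\log|\mathcal X|$. Nikolov [Nik23] and Chen, Sridharan and Steurer [CSS26] obtain efficient pure DP algorithms for structured problems from linear sketches. To our knowledge, Theorem 1.3 is the first efficient conversion for general mechanisms whose cost is independent of both spaces.

Several of our tools come from work on privately evaluating black-box functions. Lipschitz regularization over subsets of the input appears in [CD20, LRSS25]. Randomizing the threshold of a nested family of tests appears in [KL23, LRSS25]. Steinke and Steinke [SS25] trade samples against oracle calls for real-valued statistics. Their lower bound argues that some query must avoid a hidden set of records, and we adapt that idea to a mechanism that is already promised to be zCDP.

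Mixing with a dominating distribution to repair privacy is also an existing idea; see [CSS26]. Running an exponential-time procedure with exponentially small probability is a standard device in exact sampling. Lemma 4.3(c) is a weighted form of the classical peeling argument for cores of graphs.

### 1.4 Further Work

Our upper and lower bounds differ by $n^{o(1)}$. We treat only the one-parameter form of zCDP, whereas [BS16] also covers $(\xi,\rho)$-zCDP. Our time bound holds in expectation, and the running time itself is not made private.

The hard task in Theorem 1.6 is not a family of statistical queries. We leave open whether such queries admit a quadratic conversion in polynomial time.

## 2 Reduction to a Single Trial

We use four known facts.

- *Group privacy* [BS16, Proposition 1.9]. If $M$ is $\rho$-zCDP and $z,z'$ differ in $k$ entries, then $\mathrm D_a(M(z)\|M(z'))\le k^2\rho a$.
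- *Convexity* [BS16, Lemma B.6]. For $a>1$, the function $e^{(a-1)\mathrm D_a(P\|P')}$ is jointly convex in $(P,P')$.
- *Tails* [BS16, proof of Lemma 3.5]. Let $Z=\log\frac{dP}{dP'}$. Then $P[Z>t]\le e^{\mathrm D_2(P\|P')-t}$. If $\mathrm D_a(P\|P')\le\rho' a$ for all $a>1$, then $P[Z>\rho'+2\sqrt{\rho'\log(1/\gamma)}]\le\gamma$.
- *Subsampling* [BBG18]. Running an $\varepsilon_0$-DP mechanism on $N_0$ of $N$ records, sampled without replacement, is $\log(1+\frac{N_0}N(e^{\varepsilon_0}-1))$-DP.

**Parameters.** We fix a large integer constant $C_0$, and then an integer constant $L_0$ that is large in terms of $C_0$. Put
$$L=\lceil\log(n/\beta)\rceil+L_0,\qquad\gamma=e^{-10L},\qquad s=\max\left\{b,\ \min\{n,\lceil n\sqrt{\rho L}\rceil\}\right\},$$
$$\rho_s=\rho\lceil n/s\rceil^2\le 4\rho n^2/s^2,\qquad\kappa=\exp\left(\rho_s+2\sqrt{10\rho_sL}\right).$$
Either $s=n$ and $\rho_s=\rho$, or $\rho_s\le4/L$. Hence $\kappa=O(e^{7\sqrt{\rho L}})$.

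We replace $M(z)$ by the mixture $(1-e^{-L})M(z)+e^{-L}Q$. This costs $e^{-L}$ in total variation and preserves $\rho$-zCDP by convexity. The new oracles are easy to simulate. From now on densities are taken with respect to the measure $Q_0=e^{-L}Q$, so every $M(z)$ has density at least $1$ everywhere.

**The array.** For an integer $B$ chosen later, view $x\in\mathcal X^{nB}$ as $B$ rows of length $n$. Add a row $0$ filled with $o$. Split the $n$ positions into $s$ *columns* of at most $\lceil n/s\rceil$ positions each. For $c\in[B]$, the *cell* $(j,c)$ is the part of row $c$ in column $j$.

A *state* $\sigma\in\Omega=\{0,\dots,B\}^s$ selects row $\sigma_j$ in each column $j$, and so determines a dataset $x_\sigma\in\mathcal X^n$. For an output $y$, write
$$w(\sigma)=\frac{dM(x_\sigma)}{dQ_0}(y),\qquad\ell(\sigma)=\log w(\sigma)\ge0,\qquad\bar w_x(y)=B^{-s}\sum_{\sigma\in[B]^s}w(\sigma).$$

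Neighbouring arrays $x,x'$ differ inside one cell $(j,c)$. We then write $I=\{\sigma:\sigma_j=c\}$ and use primes for quantities defined from $x'$. Note that $w=w'$ outside $I$.

**Definition 2.1** (Trial). A *trial* takes $x\in\mathcal X^{nB}$ and either rejects or outputs some $y$. Let $F_x$ be the sub-probability density of its output. The trial is *good* if, for an absolute constant $C_1$,

1. $F_x(y)\le C_1F_{x'}(y)$ for all $y$ and all neighbours $x,x'$; and
2. $\int|F_x-\bar w_x|\,dQ_0\le3e^{-L}$ for all $x$.

**Lemma 2.2.** *A good trial gives the privacy and accuracy guarantees of Theorem 1.3 for all $N\ge C_1^2nB/\varepsilon$, using at most two trials in expectation.*

*Proof.* Fill the array with $nB$ records sampled without replacement, and repeat the trial on this array until it gives an output. For a fixed array the output density is $F_x/\int F_x\,dQ_0$. By condition 1 this is $(2\log C_1)$-DP, so subsampling gives $\varepsilon$-DP.

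By condition 2, a trial rejects with probability at most $3e^{-L}$, and the normalized density is within total variation $3e^{-L}$ of $\bar w_x$. For each $\sigma\in[B]^s$, the dataset $x_\sigma$ is a sample of $n$ records without replacement. Including the mixture with $Q$, the total error is at most $4e^{-L}\le\beta$. ∎

## 3 A Slow Trial

In this section we construct a low-sensitivity substitute for $\log\bar w_x(y)$. It takes time exponential in $s$ to compute.

Let $A\ge2L$ be a parameter, and put
$$\theta=8\rho n^2/b+2L+A,\qquad\eta=\frac1{8\theta}.$$
Our choices will always satisfy $\theta,B\le e^{3L}$. For $J\subseteq[s]$, let $\sigma^J$ be $\sigma$ with the coordinates in $J$ set to $0$. Define
$$v(\sigma)=\min\left\{\theta b,\ \min_{J\subseteq[s]}\left(\ell(\sigma^J)+\theta|J|\right)\right\}.$$

**Lemma 3.1.** *We have $0\le v\le\ell$ and $v(\sigma^{\{j\}})\ge v(\sigma)-\theta$. The value $v(\sigma)$ depends only on $(x_\sigma,y)$ and can be computed in time $e^{O(bL)}$. If $y\sim M(x_\sigma)$, then $\mathbb P[v(\sigma)\ne\ell(\sigma)]\le e^{-A}$.*

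*Proof.* The inequalities and the dependence on $(x_\sigma,y)$ follow from the definition. Since $\ell\ge0$, only sets with $|J|<b$ affect the minimum, which gives the time bound.

For nonempty $J$, group privacy and $b\le s$ give
$$\mathrm D_2(M(x_\sigma)\|M(x_{\sigma^J}))\le2\rho_s|J|^2\le8\rho n^2|J|/b.$$
Hence $\mathbb P[\ell(\sigma)>\ell(\sigma^J)+\theta|J|]\le e^{-(2L+A)|J|}$. As $s\le e^L$, these bounds sum to at most $2e^{-L-A}$.

Also $\ell(\sigma)-L=\log\frac{dM(x_\sigma)}{dQ}(y)$. So $\mathbb P[\ell(\sigma)>\theta b]\le e^{2\rho n^2+L-\theta b}\le e^{-L-A}$. The total is at most $e^{-A}$. ∎

Let $\mu$ be the product distribution on $\Omega$ in which each coordinate is $0$ with probability $e^{-2L}$, and is otherwise uniform on $[B]$. Call a distribution $\nu$ on $\Omega$ *spread* if $\nu[\sigma_j=c]\le\eta$ for all $j$ and all $c\ge1$. Define
$$\Gamma(x,y)=\max_{\nu\text{ spread}}\left(\mathbb E_\nu[v]-\mathrm D_1(\nu\|\mu)\right).$$
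This is a concave maximization over an explicit nonempty polytope in dimension $|\Omega|\le e^{4sL}$. The ellipsoid method [GLS88] deterministically computes a value $G=G(x,y)$ with
$$\Gamma-e^{-2L}\le G\le\Gamma$$
in time $e^{O(sL)}$. The constant in this exponent does not depend on $C_0$ or $L_0$.

**Lemma 3.2.** *For every $y$:*

- *(a) $|G(x,y)-G(x',y)|\le1$ for all neighbours $x,x'$.*
- *(b) $e^G\le\mathbb E_\mu[w]$.*
- *(c) $G\ge\mathbb E_\nu[v]-s\log(2B)-1$ for every spread $\nu$ supported on $[B]^s$.*

*Proof.* (a) Let $\nu$ be optimal for $x$, and let $(j,c)$ be the changed cell. Map each $\sigma\in I$ to $\sigma^{\{j\}}$ and fix all other states. The image $\tilde\nu$ of $\nu$ is spread and is supported outside $I$. By Lemma 3.1,
$$\mathbb E_{\tilde\nu}[v']=\mathbb E_{\tilde\nu}[v]\ge\mathbb E_\nu[v]-\eta\theta.$$
The quantity $-\mathrm D_1(\nu\|\mu)$ is the entropy of $\nu$ plus $\mathbb E_\nu[\log\mu]$. The map is at most two-to-one, so the entropy falls by at most $\log2$. The second term falls by at most $2L\eta\le\eta\theta$. Thus $\Gamma(x',y)\ge\Gamma(x,y)-\frac14-\log2$. The claim follows by symmetry, since $\frac14+\log2+e^{-2L}\le1$.

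(b) By Jensen's inequality, $\mathbb E_\nu[\ell]-\mathrm D_1(\nu\|\mu)=\mathbb E_\nu[\log(w\mu/\nu)]\le\log\mathbb E_\mu[w]$. Now use $v\le\ell$.

(c) Every state in $[B]^s$ has $\mu(\sigma)\ge(2B)^{-s}$, so $\mathrm D_1(\nu\|\mu)\le s\log(2B)$. ∎

The *slow trial* draws $\sigma\sim\mu$ and $y\sim M(x_\sigma)$, and outputs $y$ with probability $e^G/\mathbb E_\mu[w]$. Its output density is exactly $e^{G(x,y)}$, and it takes time $e^{O(sL)}$.

**Proposition 3.3.** *If $A=2L$ and $B=\lceil16\kappa\theta\rceil$, then the slow trial is good.*

*Proof.* Condition 1 is Lemma 3.2(a). For condition 2, let $\mu_y\propto\mu w$ be the distribution of $\sigma$ given $y$, and let $E_y=\{\sigma:v(\sigma)=\ell(\sigma)\}$. Lemma 3.1 gives $\mathbb E_y[1-\mu_y(E_y)]\le e^{-A}$.

Let $P'$ be the distribution of $y$, and let $P$ be its distribution given $\sigma_j=c$. Group privacy and convexity give $\mathrm D_a(P\|P')\le\rho_sa$. So the event $dP/dP'>\kappa$ has probability at most $\gamma$ under $P$, and hence also under $P'$. By Bayes' rule, $\mu_y[\sigma_j=c]\le\frac1B\frac{dP}{dP'}(y)$. Therefore, except with probability $sB\gamma\le e^{-6L}$, every cell satisfies $\mu_y[\sigma_j=c]\le\kappa/B\le\eta/2$.

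If this holds and $\mu_y(E_y)\ge1/2$, then $\mu_y$ conditioned on $E_y$ is spread. Its objective value is $\log(\mu_y(E_y)\,\mathbb E_\mu[w])$. So the trial rejects with probability at most
$$e^{-6L}+2e^{-A}+e^{-2L}\le e^{-L}.$$
By Lemma 3.2(b), this rejection probability equals $\int|e^G-\mathbb E_\mu[w]|\,dQ_0$. Finally, $\int|\mathbb E_\mu[w]-\bar w_x|\,dQ_0\le2se^{-2L}\le2e^{-L}$. ∎

When $s=b$, this trial is already fast enough. In Sections 4 and 5 we assume $b<s$.

## 4 Random Walks and Cores

Suppose we draw $\sigma\in[B]^s$ uniformly and release $y\sim M(x_\sigma)$. Privacy fails at $y$ when most of the weight $w$ lies on states that share one cell. We will keep $y$ only if a reversible random walk from $\sigma$ can go on replacing all of its cells. Reversibility then limits the weight that passes through any one cell. The walk does not need to mix.

Set
$$A=C_0sL,\qquad T=4A,\qquad d=\lceil T/b\rceil,\qquad h=\frac1{8T},$$
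$$\tau=\lceil20\kappa L\rceil,\qquad K=\lceil e^{10L}\rceil,\qquad B=\lceil\tau(880Td+128\theta)\rceil.$$
Then
$$\zeta:=\tau/B\le\min\{h/(110d),\ \eta/16\}.\tag{3}$$
Since $1\le b<s$, we have $s\le2n\sqrt{\rho L}$. Also $Td\le2T^2/b$. Hence
$$B=O(\kappa L^4\rho n^2/b).\tag{4}$$
For large $L_0$ we have $T\le e^{2L}$ and $\theta,B\le e^{3L}$, as promised.

### 4.1 Sweeps

Fix $x$ and $y$. The walk takes place on $[B]^s$. An *update* of column $j$ consists of $\tau$ Metropolis steps. Each step proposes a uniform value in $[B]$ for $\sigma_j$, giving a state $\tilde\sigma$, and accepts it with probability $\min\{1,w(\tilde\sigma)/w(\sigma)\}$. A proposal of the current value counts as accepted. If all $\tau$ proposals are rejected, the walk *dies*.

A *sweep* updates every column, in increasing or decreasing order according to a fair coin. Let $P$ be the sub-Markov kernel of a sweep.

The *planted experiment* draws $\sigma\in[B]^s$ uniformly and then $y\sim M(x_\sigma)$. Given $y$, the state has distribution $\pi_y\propto w$. Let $\delta_y$ be the probability that a sweep started from $\pi_y$ dies.

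**Lemma 4.1.**

- *(a) $w(\sigma)P(\sigma,\tilde\sigma)=w(\tilde\sigma)P(\tilde\sigma,\sigma)$. In particular, $\pi_yP\le\pi_y$.*
- *(b) From any state, a sweep proposes a given cell $(j,c)$ with probability at most $\zeta$. It ends alive with $\sigma_j=c$ with probability at most $\zeta$.*
- *(c) In the planted experiment, $\mathbb E[\delta_y]\le3s\gamma$.*

*Proof.* (a) Let $U_j$ be the kernel of a Metropolis step in column $j$, and let $R_j$ be the diagonal matrix of its rejection probabilities. An update has kernel $U_j^\tau-R_j^\tau$, which is self-adjoint with respect to $w$. The products in the two orders are adjoints of each other, so their average is self-adjoint. Summing the identity over $\sigma$ gives $\pi_yP\le\pi_y$. The same inequality holds for a single update.

(b) The first claim is a union bound. After a surviving update, $\sigma_j$ is the last accepted proposal, which gives the second.

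(c) Consider one update from the planted state. For each $c$, the tail bound shows that changing $\sigma_j$ to $c$ divides $w$ by more than $\kappa$ with probability at most $\gamma$. By Markov's inequality, with probability at least $1-2\gamma$, at least half of the values $c$ have acceptance probability at least $1/\kappa$. So the update dies with probability at most $2\gamma+e^{-\tau/(2\kappa)}\le3\gamma$.

Before each later update, the distribution of the surviving state is dominated by $\pi_y$. A union bound over the columns completes the proof. ∎

### 4.2 Cores

One record can change the survival probability of a walk of length $T$ by about $T\zeta$. We reduce this to $d\zeta$ by applying a threshold after every $d$ sweeps. Each threshold will cost one level of recursion.

**Definition 4.2** (Cores). For a *cap* $H\le\infty$, let $\Omega_H=\{\sigma\in[B]^s:\ell(\sigma)\le H\}$. Let $P_H$ be the restriction of $P$ to $\Omega_H$, so that the walk also dies when a sweep ends outside $\Omega_H$. For a threshold $\lambda$, set $C(H,0,\lambda)=\Omega_H$. For $t=id+r$ with $i\ge0$ and $1\le r\le d$, set
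$$C(H,t,\lambda)=\left\{\sigma\in\Omega_H:\ P_H^r\big(\sigma,C(H,id,\lambda)\big)\ge\lambda\right\}.$$

By induction, these sets grow when $H$ increases or $\lambda$ decreases. We write $w(C)=\sum_{\sigma\in C}w(\sigma)$.

**Lemma 4.3.** *Let $x,x'$ be neighbours and let $t\ge1$.*

- *(a) $C(H,t,\lambda)\setminus I\subseteq C'(H,t,\lambda-h)$.*
- *(b) If $\lambda\ge h$, then $w(C(H,t,\lambda)\cap I)\le\frac1{110}\,w(C(H,t-1,\lambda-h))$.*
- *(c) If $0<\lambda\le1/3$, then $\pi_y(C(\infty,t,\lambda))\ge1-6d\delta_y$.*

*Proof.* Write $t=id+r$ with $1\le r\le d$.

(a) The inclusion holds for $t=0$, and we proceed by induction. Start the walks for $x$ and $x'$ at $\sigma\in C(H,t,\lambda)\setminus I$, using the same random choices. They agree and stay outside $I$ unless the changed cell is proposed. In $r$ sweeps this has probability at most $d\zeta\le h$. So the walk for $x'$ ends in $C(H,id,\lambda)\setminus I$ with probability at least $\lambda-h$. By induction this set lies in $C'(H,id,\lambda-h)$.

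(b) Let $\tilde C=C(H,t-1,\lambda-h)$. We claim that $P_H(\sigma,\tilde C)\ge h$ for all $\sigma\in C(H,t,\lambda)$. If $r=1$, this follows from $\lambda\ge h$ and monotonicity. If $r>1$, then every $\tilde\sigma\in\Omega_H\setminus\tilde C$ satisfies
$$P_H^{r-1}(\tilde\sigma,C(H,id,\lambda))\le P_H^{r-1}(\tilde\sigma,C(H,id,\lambda-h))<\lambda-h.$$
Conditioning on the first sweep gives $\lambda\le(\lambda-h)+P_H(\sigma,\tilde C)$, as claimed. By Lemma 4.1(a,b),
$$h\cdot w(C(H,t,\lambda)\cap I)\le\sum_{\sigma\in I\cap\Omega_H}w(\sigma)P_H(\sigma,\tilde C)=\sum_{\tilde\sigma\in\tilde C}w(\tilde\sigma)P_H(\tilde\sigma,I)\le\zeta\,w(\tilde C).$$
Now apply (3).

(c) The sets $C_k=C(\infty,kd,\lambda)$ decrease with $k$, by induction. Let $\mathrm{rk}(\sigma)=\sup\{k:\sigma\in C_k\}$, and let $Z$ be the set of states of finite rank. From $\sigma\in Z$, a walk of $d$ sweeps ends alive at rank at least $\mathrm{rk}(\sigma)$ with probability less than $\lambda$.

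Draw $\sigma\sim\pi_y$, and let $\tilde\sigma$ be the state after $d$ sweeps. The walk dies with probability at most $d\delta_y$. On survival, the joint distribution of $(\sigma,\tilde\sigma)$ is symmetric. With both events below understood to include survival,
$$\pi_y(Z)-d\delta_y\le\mathbb P[\sigma\in Z,\ \mathrm{rk}(\tilde\sigma)\ge\mathrm{rk}(\sigma)]+\mathbb P[\tilde\sigma\in Z,\ \mathrm{rk}(\sigma)>\mathrm{rk}(\tilde\sigma)]\le2\lambda\,\pi_y(Z).$$
Thus $\pi_y(Z)\le3d\delta_y$.

A walk of $r$ sweeps from $\pi_y$ therefore dies or ends in $Z$ with probability at most $4d\delta_y$. From a state outside $C(\infty,t,\lambda)$, it does so with probability at least $2/3$. Markov's inequality gives the claim. ∎

### 4.3 Testing Membership

The procedure $\mathsf{Test}_{H,\lambda}(\sigma,t)$ is as follows.

- If $\ell(\sigma)>H$, fail. Otherwise, if $t=0$, pass.
- Write $t=id+r$ with $1\le r\le d$. Run $K$ independent walks of $r$ sweeps of $P_H$ from $\sigma$.
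- Call $\mathsf{Test}_{H,\lambda}(\cdot,id)$ at the end of each surviving walk. Pass if at least $\lambda K$ of these calls pass, and fail otherwise.

**Lemma 4.4.** *The test passes with probability at least $1-e^{-T}$ if $\sigma\in C(H,t,\lambda+h)$, and with probability at most $e^{-T}$ if $\sigma\notin C(H,t,\lambda-h)$.*

*Proof.* The claim is clear if $t=0$ or $\sigma\notin\Omega_H$. Otherwise we use induction and $e^{-T}\le h/2$. Each walk leads to a passing call with probability at least $\lambda+h/2$ in the first case, and at most $\lambda-h/2$ in the second. By Hoeffding's inequality, the error probability is at most $e^{-Kh^2/2}\le e^{-T}$. ∎

## 5 Obtaining Pure DP Mechanisms Efficiently

Lemma 4.3 compares cores with slightly different parameters, so we choose the parameters at random. The comparison breaks down at the end of their range. To cover that part, we occasionally run the slow trial.

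The *fast trial* proceeds as follows.

1. With probability $e^{-A}$, run the slow trial with the present $A$ and $B$, and stop.
2. Draw $(\sigma,y)$ from the planted experiment.
3. Draw independent integers $k,m\ge0$, each equal to $i$ with probability $(1-e^{-2})e^{-2i}$. Reject if $\max\{k,m\}\ge T$.
4. Let $H_k=G(x,y)+3A+k$ and $\lambda_k=\frac14-kh$. Output $y$ if $\mathsf{Test}_{H_k,\lambda_k}(\sigma,T-m)$ passes, and reject otherwise.

Note that $\lambda_k\ge1/8$ for $k\le T$. Step 4 refers to $G$, which is expensive to compute. Lemma 5.2 shows that its value is almost never needed.

**Lemma 5.1** (Privacy). *The fast trial satisfies $F_x(y)=O(F_{x'}(y))$ for all $y$ and all neighbours $x,x'$.*

*Proof.* For $0\le k,m\le T$, let $C_{k,m}=C(H_k,T-m,\lambda_k)$ and $z_{k,m}=B^{-s}w(C_{k,m})$. Define
$$S=\sum_{k,m<T}e^{-2k-2m}z_{k,m},\qquad\Phi=e^{G-A}=e^{G+3A-T}.$$
The cap gives $z_{k,m}\le e^{G+3A+k}$, and so
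$$\sum_{\max\{k,m\}\ge T-1}e^{-2k-2m}z_{k,m}=O(\Phi).\tag{5}$$
Shifting indices, we get
$$\sum_{k,m<T}e^{-2k-2m}z_{k+1,m+i}\le e^4S+O(\Phi)\qquad\text{for }i\in\{0,1\}.\tag{6}$$

We first show that $F_x(y)=\Theta(S+\Phi)$. Let $p_{k,m}(\sigma)$ be the probability that the test in Step 4 passes. Then
$$F_x(y)=\Phi+(1-e^{-A})(1-e^{-2})^2\sum_{k,m<T}e^{-2k-2m}B^{-s}\sum_{\sigma\in[B]^s} w(\sigma)\,p_{k,m}(\sigma).$$
By Lemma 4.4 and monotonicity,
$$p_{k,m}(\sigma)\le\mathbb I[\sigma\in C_{k+1,m}]+e^{-T}\,\mathbb I[\ell(\sigma)\le H_k].$$
The second term contributes $O(\Phi)$, so (6) gives $F_x(y)=O(S+\Phi)$. Likewise $p_{k,m}(\sigma)\ge\frac12\mathbb I[\sigma\in C_{k-1,m}]$ for $k\ge1$. Together with (5) and $F_x(y)\ge\Phi$, this gives $S+\Phi=O(F_x(y))$.

Now split $S=S_{\rm in}+S_{\rm out}$ according to whether the state lies in $I$. By Lemma 4.3(b) and monotonicity in $H$, we have $w(C_{k,m}\cap I)\le w(C_{k+1,m+1})/110$. Since $e^4<55$, (6) gives
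$$S_{\rm in}\le S/2+O(\Phi).$$
By Lemma 3.2(a), $H_k\le H'_{k+1}$ and $\Phi\le e\Phi'$. So Lemma 4.3(a) gives $C_{k,m}\setminus I\subseteq C'_{k+1,m}$. As $w=w'$ outside $I$, applying (6) to $x'$ yields
$$S_{\rm out}\le e^4S'+O(\Phi').$$
Hence $S+\Phi=O(S'+\Phi')$, as required. ∎

**Lemma 5.2** (Time). *The fast trial can be implemented exactly in expected time $e^{O(bL)}$. In this implementation, the test in Step 4 agrees with the test with cap $H=\infty$ except with probability $e^{-A/2}$.*

*Proof.* In Step 4, first run the test with $H=\infty$. Record the initial state and the state after every sweep, and call these states *nodes*. The recursion has at most $\lceil T/d\rceil\le b$ levels, so there are at most $1+2dK^b\le e^{13bL}$ nodes. We choose $C_0$ so that:

- $e^{13bL}\le e^{A/4}$;
- $s\log(2B)+1\le A$; and
- computing $G$ and running the slow trial each take time at most $e^{A/2}$.

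The test with cap $H_k$ can be evaluated on the same walks, by discarding everything from a node with $\ell>H_k$ onwards. This can only turn a pass into a failure. So if the uncapped test fails, we reject.

Suppose it passes. Since $T-m\ge1$, at least $K/8$ of the $K$ walks from $\sigma$ survived their first sweep. Let $\nu$ be the empirical distribution of their states after that sweep. We check three conditions:

1. $\nu$ is spread.
2. $v=\ell$ at every node.
3. The values of $\ell$ at any two nodes differ by at most $2A$.

This takes time $e^{O(bL)}$, by Lemma 3.1. If all three hold, then Lemma 3.2(c) gives
$$G\ge\min_{\rm nodes}\ell-A\ge\max_{\rm nodes}\ell-3A.$$
So no node exceeds the cap, and we output $y$. Otherwise we compute $G$ and evaluate the capped test directly. In every case the outcome is the one prescribed by Step 4.

It remains to bound the probability of computing $G$. Condition 1 holds if no cell occurs in more than $\eta K/8$ of the states reached by the first sweeps. Given $(\sigma,y)$, these sweeps are independent, and each ends with a given cell with probability at most $\zeta\le\eta/16$. By Hoeffding's inequality, the failure probability is at most $sBe^{-K\eta^2/128}\le e^{-A}$.

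For the other conditions, Lemma 4.1(a) shows that the joint distribution of any fixed node and $y$ is dominated by the planted distribution. So a given node has $v\ne\ell$ with probability at most $e^{-A}$. It has $\pi_y$-probability below $e^{-2A}$ with probability at most $B^se^{-2A}\le e^{-A}$. If neither happens at any node, then conditions 2 and 3 hold.

In total, $G$ is computed in Step 4 with probability at most $e^{-A}+2e^{A/4}e^{-A}\le e^{-A/2}$. This computation and Step 1 together add $O(1)$ to the expected time. ∎

**Lemma 5.3** (Accuracy). *The fast trial satisfies $\int|F_x-\bar w_x|\,dQ_0\le e^{-L}$.*

*Proof.* Step 2 draws $y$ with density $\bar w_x$. So the integral is at most $2e^{-A}$ plus the probability of rejection in Steps 3 and 4. Step 3 rejects with probability at most $2e^{-2T}$.

Since $\lambda_k+h\le1/3$, Lemmas 4.4, 4.3(c) and 4.1(c) show that the uncapped test fails with probability at most $e^{-T}+18ds\gamma$. By Lemma 5.2, the cap adds at most $e^{-A/2}$. As $ds\gamma\le e^{-7L}$, the sum of all these terms is at most $e^{-L}$. ∎

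*Proof of Theorem 1.3.* If $s=b$, use the slow trial. It is good by Proposition 3.3, takes time $e^{O(bL)}$, and has $B=O(\kappa(\rho n^2/b+L))$.

If $b<s$, use the fast trial. It is good by Lemmas 5.1 and 5.3, takes expected time $e^{O(bL)}$ by Lemma 5.2, and has $B$ as in (4).

In both cases $B=O(\kappa L^4(1+\rho n^2/b))$. Since $L=\log(n/\beta)+O(1)$, Lemma 2.2 completes the proof. ∎

## 6 Lower Bounds

We construct a mechanism with very many interchangeable outputs. We then make one of them much less likely on datasets that avoid a hidden set of records. This output is so rare that zCDP is preserved. A converter that never notices the change releases the output at its usual rate, and this contradicts pure DP.

The notation in this section is independent of Sections 2–5.

### 6.1 The Hard Mechanism

Fix $o\in\mathcal X$ and $\bot\in\mathcal Y$. Choose uniformly random sets $U\subseteq\mathcal X\setminus\{o\}$ and $V\subseteq\mathcal Y\setminus\{\bot\}$, with $|U|=100(N+n)^2$ and $|V|=m$. Let $c(z)$ be the number of distinct elements of $U$ in $z$. Put
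$$p(c)=\mathbb P[c+\mathcal N(0,1/\rho)\ge3n/4],\qquad p_0=e^{-\rho n^2/32}.$$
Then $p(n/2)=1-p(n)\le p_0$. The hypothesis on $W$ gives $Wp_0\le10^{-4}$.

The mechanism $M(z)$ outputs a uniform element of $V$ with probability $p(c(z))$, and otherwise outputs $\bot$. It postprocesses the Gaussian mechanism for a function of sensitivity $1$, so it is $(\rho/2)$-zCDP [BS16, Proposition 1.6].

On $n$ uniform samples from $U$, it outputs an element of $V$ with probability at least $0.9$. Let $x$ consist of $N$ distinct random elements of $U$. Its distribution is within total variation $0.01$ of $N$ independent samples. So every converter satisfies
$$\mathbb P[\mathcal A^M(x)\in V]\ge0.49.\tag{7}$$

Choose $y^*\in V$ uniformly. Let $0<p_1\le p(0)$, and let $p^*$ be a function with $p_1\le p^*(z)\le p(c(z))$. Define $M^*$ by lowering the probability of $y^*$ to $p^*(z)/m$ and moving the difference to $\bot$. Set $E=\log(1/p_1)$ and $m=2+\lceil2Ee^{E^2/\rho}/\rho\rceil$.

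**Lemma 6.1.** *For every such $p^*$, the mechanism $M^*$ is $\rho$-zCDP.*

*Proof.* With probability $1-1/m$, the mechanism $M^*$ runs $M$ with $V\setminus\{y^*\}$ in place of $V$. With probability $1/m$, it outputs $y^*$ or $\bot$ with probabilities $p^*(z)$ and $1-p^*(z)$. Both components are $E$-DP, so $\mathrm D_a\le E\le\rho a$ for $a\ge E/\rho$.

For $1<a<E/\rho$, put $t=a-1$. Convexity and $e^{tE}-1\le tEe^{E^2/\rho}$ give
$$e^{t\mathrm D_a}\le e^{ta\rho/2}+\frac{e^{tE}-1}m\le e^{ta\rho/2}+\frac{t\rho}2\le e^{ta\rho}.\qquad∎$$

Below we choose a set $R\subseteq[N]$ independently of $(U,V,x,y^*)$. We let $x'$ be $x$ with the entries in $R$ replaced by $o$. The value $p^*(z)$ will depend only on $c(z)$ and on whether $z$ contains some $x_i$ with $i\in R$.

We say that a run *guesses* if it does either of the following:

- it submits an element of $U$ that is not in its input; or
- it submits or outputs an element of $V$ that the sampler has not yet returned.

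**Lemma 6.2.** *If $\Lambda\ge C\log(mnN/p_1)$ for a large absolute constant $C$, then each of $\mathcal A^M(x)$ and $\mathcal A^{M^*}(x')$ guesses with probability at most $Wp_1/m$.*

*Proof.* The construction is invariant under relabelling $\mathcal X\setminus\{o\}$ and $\mathcal Y\setminus\{\bot\}$. So, given any history without a guess, the unseen elements of $U$ and $V$ are uniformly placed among the strings that have not yet appeared.

Let $W'=\lceil2m/p_1\rceil$. The run makes more than $W'$ calls with probability at most $Wp_1/(2m)$. The run truncated to $W'$ calls guesses with probability $O(W'(n|U|+m)2^{-\Lambda})$, which is at most $p_1/(2m)$. ∎

### 6.2 Proofs of the Lower Bounds

*Proof of Theorem 1.6.* Take $p_1=p(0)$. Then $E=O(\rho n^2)$ and $\log m=O(n^4)$, so Lemma 6.2 applies. Let $R$ be a uniformly random set of size
$$r=\min\left\{N,\ \left\lceil\frac{2N}n\log(100W)\right\rceil\right\}.$$
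Call $z$ *exceptional* if $c(z)>n/2$ and $z$ contains no $x_i$ with $i\in R$. Set $p^*(z)=p(n/2)$ for exceptional $z$, and $p^*(z)=p(c(z))$ otherwise. Both oracles of $M^*$ agree with those of $M$ on datasets that are not exceptional.

*The input $x$.* Given $(U,V,x)$, the run of $\mathcal A^M(x)$ is independent of $(R,y^*)$. By (7), Markov's inequality and Lemma 6.2, with probability at least $0.38$ it outputs an element of $V$, makes at most $10W$ calls, and does not guess.

Fix such a run. Each queried $z$ with $c(z)>n/2$ contains more than $n/2$ entries of $x$. If $r=N$, it cannot be exceptional. Otherwise it is exceptional with probability at most $e^{-nr/(2N)}\le1/(100W)$. So with probability at least $0.9$ over $R$, no query is exceptional. Independently, the output equals $y^*$ with probability $1/m$.

A run without exceptional queries has the same probability under $M^*$ as under $M$. Therefore
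$$\mathbb P[\mathcal A^{M^*}(x)=y^*]\ge\frac1{3m}.\tag{8}$$

*The input $x'$.* Unless it guesses, $\mathcal A^{M^*}(x')$ can output $y^*$ only after the sampler returns $y^*$ on a dataset containing no $x_i$ with $i\in R$. Each such call returns $y^*$ with probability at most $p_0/m$. The expected number of calls is at most $W$, so
$$\mathbb P[\mathcal A^{M^*}(x')=y^*]\le\frac{2Wp_0}m.\tag{9}$$

*Comparison.* By Lemma 6.1, $\mathcal A^{M^*}$ is $\varepsilon$-DP for every outcome of the construction. The inputs $x$ and $x'$ differ in $r$ entries, so (8) and (9) give $1\le6Wp_0e^{\varepsilon r}$. Thus
$$\varepsilon r\ge\frac{\rho n^2}{32}-\log(6W)\ge\frac{\rho n^2}{64}.$$
In particular $r\ge2$. Hence $\frac{2N}n\log(100W)\ge r-1\ge r/2$, which rearranges to the stated bound. ∎

*Proof of Proposition 1.7.* Take $R=[N]$ and $p_1=\min\{p(0),\,e^{-\varepsilon N}/(10W)\}$. Set $p^*(z)=p_1$ if $z$ contains no entry of $x$, and $p^*(z)=p(c(z))$ otherwise.

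By (7) and Lemma 6.2, with probability at least $0.49-2Wp_0>1/3$, the run of $\mathcal A^M(x)$ outputs an element of $V$, does not guess, and receives $\bot$ from every call with $c(z)=0$. Since only the sampler is used, each such run is at least as likely under $M^*$. Its output equals $y^*$ with probability $1/m$, so (8) holds.

The argument for (9) now gives $\mathbb P[\mathcal A^{M^*}(x')=y^*]\le2Wp_1/m$. Pure DP would imply $1/3\le2Wp_1e^{\varepsilon N}\le1/5$, a contradiction. ∎

## A Statistical Queries

*Proof of Corollary 1.4.* Fix $x\in\mathcal X^N$, and let $\hat z$ consist of $n$ entries of $x$ sampled with replacement. Under our hypotheses on $q$ and $M$, [BS16, Proposition C.3] gives
$$\mathbb E\|q(\hat z)-q(x)\|\le2\alpha+\sqrt{2\rho}.$$
Extend the set of sampled indices uniformly at random to a set $S$ of size $n$. Then $S$ is uniform, and $\mathbb E[q(\hat z)\mid S]=q(x_S)$ by symmetry. By Jensen's inequality, the same bound holds for a sample $z$ without replacement. Hence
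$$\mathbb E\|M(z)-q(x)\|\le3\alpha+\sqrt{2\rho}.$$

Run the mechanism of Theorem 1.3, and replace its output by $0$ if the norm of the output exceeds $2$. This postprocessing never increases the error, and it makes the error at most $3$. The expected error is therefore at most $3\alpha+\sqrt{2\rho}+3\beta\le5\alpha$. ∎
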